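# Critical Lines of Mixture Models and Latent Dirichlet Allocation via Jensen's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Fukumizu, Akaho and Amari that duplicating a component of a mixture-type model produces a line of critical points, and that one matrix gives conditions for these points to be maxima or saddles. The change of the objective caused by merging two components is written exactly as the gap in Jensen's inequality for a function of one component. The conditions then follow from concavity or convexity of this function. The Hessian of the objective is not used, and the original maximum may be degenerate.

## 1 Introduction

A mixture model with $H$ components contains the model with $H-1$ components in many ways, since any component can be replaced by two copies which share its weight. Extending a result on perceptrons ([2]), Fukumizu, Akaho and Amari ([1]) showed that this operation turns a critical point into a line of critical points. For Latent Dirichlet Allocation (LDA, [3]), which includes mixture models, they found a matrix $R$ that gives sufficient conditions for the line to consist of maxima or of saddle points. Their proof changes coordinates and calculates the Hessian of the larger model block by block.

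This paper proves these results, Theorems 1 and 3 of [1], without that calculation. We compare a parameter with the one obtained by merging its two nearby components. By a known product formula for LDA ([4]) and the mean value theorem, the difference of the two objectives is a Jensen gap, and $R$ comes from differentiating one logarithm twice. The product formula is proved in Appendix, so that the argument rests only on calculus and the normalizing constant of the Dirichlet distribution. The consequences for mixture models and Gaussian components are also derived.

## 2 Product Structure and Critical Lines

### 2.1 Product Structure of LDA and Mixture Models

Let $p(x\mid\beta)$ be a density which is $C^2$ in $\beta$ on an open subset of a Euclidean space. Let $\theta=(\alpha_1,\dots,\alpha_H;\beta_1,\dots,\beta_H)$ with $\alpha_j>0$, and put $A=\sum_j\alpha_j$. For $x=(x_1,\dots,x_M)$, the LDA model is

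$$f_H(x\mid\theta)=\int \mathcal D_H(u\mid\alpha)\prod_{\nu=1}^M\Big(\sum_{j=1}^H u_j\,p(x_\nu\mid\beta_j)\Big)du, \tag{1}$$

where $\mathcal D_H(u\mid\alpha)=\Gamma(A)\prod_j u_j^{\alpha_j-1}/\Gamma(\alpha_j)$ is the Dirichlet density on the simplex (a point mass if $H=1$). The case $M=1$ is the mixture model $\sum_j(\alpha_j/A)\,p(x\mid\beta_j)$.

With auxiliary variables $t_1,\dots,t_M$, define the power series

$$q(\beta)=1-\sum_{\nu=1}^M t_\nu\,p(x_\nu\mid\beta),\qquad \psi(\beta)=-\log q(\beta),$$

$$P(\theta)=\prod_j q(\beta_j)^{-\alpha_j}=\exp\sum_j\alpha_j\psi(\beta_j).$$

Their coefficients are polynomials in the numbers $\alpha_j$ and $p(x_\nu\mid\cdot)$, and limits and derivatives in the parameters are taken coefficientwise. Write $\langle F\rangle$ for the coefficient of $t_1\cdots t_M$ in $F$, and $(a)_k=a(a+1)\cdots(a+k-1)$, with $(a)_0=1$. Lemma 5 in Appendix gives the *product formula*

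$$f_H(x\mid\theta)=\langle P(\theta)\rangle/(A)_M. \tag{2}$$

The first result of [1] concerns any differentiable family $f_H$ with the following two properties. Here $\theta$ is any parameter with $\beta_H=\beta_{H-1}$, and $\bar\theta$ is obtained by replacing these two components with a single copy of weight $\alpha_{H-1}+\alpha_H$.

**(S-1)** $f_H(x\mid\theta)=f_{H-1}(x\mid\bar\theta)$.

**(S-2)** For some function $K(\alpha)$ and for $j=H-1,H$,
$$\frac{\partial f_H}{\partial\beta_j}(x\mid\theta)=\frac{\alpha_j}{K(\alpha)}\,\frac{\partial f_{H-1}}{\partial\beta_{H-1}}(x\mid\bar\theta).$$

For LDA both follow from eq.(2), with $K=\alpha_{H-1}+\alpha_H$, because $P(\theta)=P(\bar\theta)$ and $\partial P/\partial\beta_j=\alpha_jP\,\nabla\psi(\beta_j)$.

### 2.2 Critical Lines – Duplication at a Critical Point

For data $X^{(1)},\dots,X^{(N)}$ and $C^1$ functions $\Omega_n$,¹ the objective is

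$$L_H(\theta)=\sum_{n=1}^N\Omega_n\big(f_H(X^{(n)}\mid\theta)\big).$$

Fix a parameter $\theta_*=(\gamma_1,\dots,\gamma_{H-1};\eta_1,\dots,\eta_{H-1})$ of the smaller model. We abbreviate $\gamma=\gamma_{H-1}$, $\eta=\eta_{H-1}$ and $A_*=\sum_j\gamma_j$. Duplication of the last component gives

$$\theta_\lambda=\big(\gamma_1,\dots,\gamma_{H-2},\,\lambda\gamma,\,(1-\lambda)\gamma;\ \eta_1,\dots,\eta_{H-2},\,\eta,\,\eta\big), \tag{3}$$

and $L_H(\theta_\lambda)=L_{H-1}(\theta_*)$ by (S-1).

**Theorem 1 ([1], Theorem 1).** *Assume (S-1) and (S-2). If $\theta_*$ is a critical point of $L_{H-1}$ with $\gamma\ne0$, then every $\theta_\lambda$ is a critical point of $L_H$.*

*Proof.* Each partial derivative of $f_H$ at $\theta_\lambda$ equals a partial derivative of $f_{H-1}$ at $\theta_*$ times a factor independent of $x$. For $\beta_{H-1}$ and $\beta_H$ this is (S-2), and for the other variables it follows by differentiating (S-1). Multiply by $\Omega_n'$, whose argument is the same in both models, and sum over $n$. Each partial derivative of $L_H$ at $\theta_\lambda$ is then a multiple of one of $L_{H-1}$ at $\theta_*$, which is zero. $\square$

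### 2.3 Duplication at a Maximum Point in LDA and Mixture Models

We now consider LDA, and a maximum always means a local one. A saddle point is a critical point with both larger and smaller values in each of its neighborhoods.

Let $\theta_*^{+k}$ be $\theta_*$ with the weight $\gamma$ raised to $\gamma+k$. The Dirichlet integrals of [1] are

$$I^{(n)}_\mu=f_{H-1}\big((X^{(n)}_\nu)_{\nu\ne\mu}\mid\theta_*^{+1}\big),\qquad J^{(n)}_{\mu,\tau}=f_{H-1}\big((X^{(n)}_\nu)_{\nu\ne\mu,\tau}\mid\theta_*^{+2}\big),$$

where the product in eq.(1) runs over the indicated indices. With $p_{n\mu}(\beta)=p(X^{(n)}_\mu\mid\beta)$, define

$$R=\sum_n\Omega_n'\big(f_{H-1}(X^{(n)}\mid\theta_*)\big)\Big\{\sum_\mu I^{(n)}_\mu\,\nabla^2p_{n\mu}(\eta)+\frac1{A_*+1}\sum_{\mu\ne\tau}J^{(n)}_{\mu,\tau}\,\nabla p_{n\mu}(\eta)\nabla p_{n\tau}(\eta)^T\Big\}.$$

**Theorem 2 ([1], Theorem 3).** *Let $\theta_*$ be a maximum point of $L_{H-1}$, and assume that $L_{H-1}$ is not constant on any neighborhood of $\theta_*$. For every $\lambda\in(0,1)$, the following hold.*

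*(i) If $R$ is negative definite, $\theta_\lambda$ is a maximum point of $L_H$.*

*(ii) If $R$ has a positive eigenvalue, $\theta_\lambda$ is a saddle point of $L_H$.*

*Remark:* An isolated maximum, as assumed in [1], satisfies the hypothesis.

*Proof.* A subscript $n$ on $q,\psi,P$ means $x=X^{(n)}$.

**Merging gives a Jensen gap.** For $\theta$ near $\theta_\lambda$, put $a=\alpha_{H-1}$, $b=\alpha_H$ and $\zeta=(a\beta_{H-1}+b\beta_H)/(a+b)$. Let $\bar\theta$ be obtained by replacing the last two components with one component $\zeta$ of weight $a+b$. This leaves $A$ unchanged. For a function $h(\beta)$, write

$$\operatorname{gap}h=a\,h(\beta_{H-1})+b\,h(\beta_H)-(a+b)\,h(\zeta).$$

Then $P_n(\theta)=P_n(\bar\theta)\exp(\operatorname{gap}\psi_n)$, and we interpolate by

$$F_{n,r}=P_n(\bar\theta)\exp(r\operatorname{gap}\psi_n)/(A)_M\qquad(0\le r\le1).$$

As $\theta\to\theta_\lambda$, we have $\bar\theta\to\theta_*$ and $\operatorname{gap}\psi_n\to0$. Hence $F_{n,r}$ tends to $F_n^*=P_n(\theta_*)/(A_*)_M$ uniformly in $r$. In particular, the function $r\mapsto\sum_n\Omega_n(\langle F_{n,r}\rangle)$ is defined on $[0,1]$ for $\theta$ near $\theta_\lambda$. By eq.(2), it runs from $L_{H-1}(\bar\theta)$ to $L_H(\theta)$. Since $\partial_rF_{n,r}=F_{n,r}\operatorname{gap}\psi_n$, the mean value theorem gives an $r$ such that

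$$L_H(\theta)-L_{H-1}(\bar\theta)=\operatorname{gap}g,\qquad g(\beta)=\sum_n\Omega_n'(\langle F_{n,r}\rangle)\,\big\langle F_{n,r}\,\psi_n(\beta)\big\rangle. \tag{4}$$

In the function $g$, both $\theta$ and $r$ are held fixed.

**The curvature of $g$ is given by $R$.** Differentiating $\psi_n=-\log q_n$ twice, we get

$$\nabla^2\psi_n=\sum_\mu\frac{t_\mu}{q_n}\,\nabla^2p_{n\mu}+\sum_{\mu,\tau}\frac{t_\mu t_\tau}{q_n^2}\,\nabla p_{n\mu}\nabla p_{n\tau}^T .$$

Division by $q_n(\eta)^k$ turns $P_n(\theta_*)$ into $P_n(\theta_*^{+k})$, and a factor $t_\mu$ removes the index $\mu$ from the coefficient to be extracted. Thus Lemma 5 gives, with $\mu\neq\tau$ in the second formula,

$$\Big\langle\frac{t_\mu F_n^*}{q_n(\eta)}\Big\rangle=\frac{(A_*+1)_{M-1}}{(A_*)_M}I^{(n)}_\mu=\frac{I^{(n)}_\mu}{A_*},\qquad \Big\langle\frac{t_\mu t_\tau F_n^*}{q_n(\eta)^2}\Big\rangle=\frac{(A_*+2)_{M-2}}{(A_*)_M}J^{(n)}_{\mu,\tau}=\frac{J^{(n)}_{\mu,\tau}}{A_*(A_*+1)}.$$

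The terms with $\mu=\tau$ contain $t_\mu^2$ and contribute nothing. By continuity,

$$\nabla^2g(\beta)\to R/A_*\qquad\text{as }(\theta,\beta)\to(\theta_\lambda,\eta),\text{ uniformly in }r. \tag{5}$$

**(i)** By eq.(5), for all $\theta$ near $\theta_\lambda$ the function $g$ is concave on a fixed ball around $\eta$ which contains $\beta_{H-1}$ and $\beta_H$. As $a,b>0$, Jensen's inequality gives $\operatorname{gap}g\le0$. Therefore

$$L_H(\theta)\le L_{H-1}(\bar\theta)\le L_{H-1}(\theta_*)=L_H(\theta_\lambda).$$

**(ii)** Take $v$ with $v^TRv>0$, and move the two copies in $\theta_\lambda$ to $\beta_{H-1}=\eta+\varepsilon(1-\lambda)v$ and $\beta_H=\eta-\varepsilon\lambda v$. Then $\bar\theta=\theta_*$. The gap of an affine function is zero, so eqs.(4), (5) and Taylor's formula for $g$ at $\eta$ give

$$L_H(\theta)-L_H(\theta_\lambda)=\frac{\lambda(1-\lambda)\gamma}{2A_*}\,(v^TRv)\,\varepsilon^2+o(\varepsilon^2). \tag{6}$$

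This is positive for small $\varepsilon\ne0$. On the other hand, $L_{H-1}$ takes smaller values at points arbitrarily near $\theta_*$, and duplicating these points as in eq.(3) gives smaller values of $L_H$ arbitrarily near $\theta_\lambda$. Finally, $\theta_\lambda$ is critical by Theorem 1. $\square$

**Corollary 3 ([1], Corollary 4).** *For a mixture model, Theorem 2 holds with $R$ equal to*

$$\tilde R=\sum_n\Omega_n'\big(f_{H-1}(X^{(n)}\mid\theta_*)\big)\,\nabla^2p(X^{(n)}\mid\eta).$$

*Proof.* When $M=1$, we have $I_1^{(n)}=1$, and the sum over $\mu\ne\tau$ is empty. $\square$

### 2.4 Critical Lines for Gaussian Components

Let $M=1$ and $\Omega_n=\log$, and let the components be Gaussian densities $\phi(x;m,V)$. The covariance of each component is either free or of the form $BB^T+S$, with its own positive diagonal or scalar matrix $S$. These are the Gaussian mixture, the mixture of factor analyzers, and the mixture of probabilistic PCA.

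Put $h(\beta)=\sum_n\phi(X^{(n)};\beta)/f_{H-1}(X^{(n)}\mid\theta_*)$. Then $\tilde R=\nabla^2h(\eta)$, and $\nabla h(\eta)=0$ if $\theta_*$ is critical. All three models allow the variation $V+sI$ for small $|s|$, along which the heat equation $\partial_s\phi=\frac12\sum_i\partial^2\phi/\partial m_i^2$ holds. Hence the $(m,m)$ block of $\tilde R$ has trace zero, so that $\tilde R$ is not definite. If $\tilde R$ is nonsingular, it has eigenvalues of both signs.

For $M=1$, eq.(2) holds for real weights with $A\neq 0$, and the derivation of eq.(6) used neither the signs of $a,b$ nor maximality. Thus eq.(6) gives both larger and smaller values near $\theta_\lambda$ for every $\lambda\ne0,1$. The points $\theta_0$ and $\theta_1$ inherit this property, being limits of such points with the same value of $L_H$. Together with Theorem 1, this proves the following.

**Theorem 4 ([1], Theorem 5).** *In each of the three models, let $\theta_*$ be a critical point with positive weights. If $\tilde R$ is nonsingular, all the points $\theta_\lambda$ are saddle points.*

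## 3 Discussions

The proof in [1] is, to our knowledge, the only earlier one that covers LDA. It uses a nonlinear change of coordinates, a lemma on a vanishing transversal derivative, a block decomposition of the Hessian on slices across the critical line, and an aggregation lemma for Dirichlet integrals. The aggregation lemma and the evaluation of the block containing $R$ are left to the reader as calculations. Here these steps are replaced by one coefficient identity, one use of the mean value theorem, and the second derivative of a logarithm, all written out.

The comparison with $\bar\theta$ also removes an assumption. The proof in [1] takes the Hessian of $L_{H-1}$ at an isolated maximum to be negative definite, which isolation does not imply, as $-y^4$ shows. Eq.(4) has no remainder, so part (i) needs only the inequality $L_{H-1}(\bar\theta)\le L_{H-1}(\theta_*)$. This is useful already for mixture models, whose objective is constant under rescaling of $\alpha$.

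Several ingredients are due to others. The product formula is given for LDA by Maennel ([4], Section 5), who uses it for exact inference, and it is a finite form of the Cifarelli–Regazzoni identity ([5]). Do et al. ([6]) use a related expansion to transfer identifiability results from mixtures to LDA. For $M=1$ and the log likelihood, $g$ is Lindsay's gradient function ([7]) up to constants. The weighted mean $\zeta$ is one of the coordinates in [1]. The proof of Theorem 1 is the usual chain rule verification, for which no novelty is claimed. What this paper adds is the exact identity (4), and the identification (5) of $R$ through the product formula.

Related criteria are known for neural networks, where the units enter through a weighted sum ([2], [8], [9], [10]). The closest argument is that of Liu, Wu and Wang ([9]), who separate a split into a displacement of the mean and a term governed by a splitting matrix. They use a Taylor expansion with a third-order remainder, which does not by itself decide the case of a degenerate optimum. Ding, Li and Sun ([10], Theorem 1) state the criterion for an arbitrary local minimum with nonzero loss, in two-layer networks with the squared loss. These results do not address LDA or its matrix $R$.

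## Appendix

**Lemma 5 (cf. [4]).** *For $T\subset\{1,\dots,M\}$, the coefficient of $\prod_{\nu\in T}t_\nu$ in $P(\theta)$ is $(A)_{|T|}\,f_H\big((x_\nu)_{\nu\in T}\mid\theta\big)$.*

*Proof.* For a map $z:T\to\{1,\dots,H\}$, put $k_j=|z^{-1}(j)|$ and $p_z=\prod_{\nu\in T}p(x_\nu\mid\beta_{z(\nu)})$. The coefficient is obtained by applying $\prod_{\nu\in T}\partial/\partial t_\nu$ to $\prod_jq(\beta_j)^{-\alpha_j}$ at $t=0$. By the product rule, with $z(\nu)$ naming the factor on which $\partial/\partial t_\nu$ acts, it equals

$$\sum_z p_z\prod_j(\alpha_j)_{k_j}.$$

The product over $\nu\in T$ in eq.(1) expands to $\sum_zp_z\prod_ju_j^{k_j}$. The Dirichlet integral of $\prod_ju_j^{k_j}$ is a ratio of two normalizing constants, namely $\prod_j(\alpha_j)_{k_j}/(A)_{|T|}$. The assertion follows term by term. $\square$

## Footnotes

¹ In [1] the $\Omega_n$ are called differentiable, and the proof there differentiates them twice. We need only a continuous first derivative, and for Theorem 1 only its existence.
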